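# Sharp Performance Bounds for Expander-Based Compressed Sensing of Wavelet-Sparse Signals under Poisson Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing guarantees for expander-based sensing in Poisson noise require sparsity in the pixel basis. This paper removes that restriction and determines what its removal costs in photons. Suppose that a signal with $n$ pixels and $k$ polynomial pieces is observed with $m$ detectors and $T$ photons. For every $T$ and all $Ck\log^7(n/k)\le m\le n$, the minimax $\ell_1$ risk over all flux-preserving matrices and all decoders is of order
$$\min\Big\{1,\sqrt{\tfrac kT\cdot\tfrac{\log(n/k)}{\log(m/k)}}\Big\}.$$
The rate is attained by a multiscale expander with a polynomial-time decoder. The upper bound extends to images that are almost sparse in any compactly supported multiresolution wavelet basis, with a constant factor on the approximation error. The lower bound follows from a martingale inequality and also holds for Haar sparsity.

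## I. Introduction

A compressive photon-counting device distributes the light from $n$ pixels among $m$ detectors. If the scene is a probability vector $x$ and $T$ photons are expected, the device records independent counts
$$y\sim\mathrm{Poisson}(T\Phi x).$$
The matrix $\Phi$ must be *flux-preserving*: its entries are nonnegative and its columns sum to at most one. The basic design question is how many extra photons are needed when $m\ll n$.

Jafarpour, Willett, Raginsky and Calderbank [1] obtained $\ell_1$ error bounds by taking $\Phi$ to be a normalized expander and using its $\ell_1$ restricted isometry property (RIP-1) [6]. As the journal version [2] stresses, this works only for sparsity in the pixel basis. Most images are instead piecewise smooth, or sparse in a wavelet basis.

Dense matrices handle arbitrary bases [3], and their squared $\ell_2$ error at high intensity is of order $k\log n/T$ [4], [5]. But a probability vector spread over the field of view has squared $\ell_2$ norm about $1/n$. These matrices need $T\gtrsim n$ to reach a small $\ell_1$ error, even for a signal with two pieces (Remark IV.4).

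We construct a matrix and a decoder for which
$$\mathbb E\|\hat x-x\|_1\lesssim \sigma_k(x)+\sqrt{\frac kT\cdot\frac{\log(n/k)}{\log(m/k)}},\tag{1}$$
where $\sigma_k(x)$ is the best $\ell_1$ error achievable with $k$ wavelets or $k$ polynomial pieces. We then show that no flux-preserving matrix improves the second term.

Direct observation of piecewise polynomials has risk of order $\sqrt{k/T}$ [12]. Compression therefore multiplies the photon requirement by $\log(n/k)/\log(m/k)$, up to constants. This factor persists however bright the source is.

The argument has four ingredients:

- an expander applied to a dyadic pyramid, of the kind used in noiseless sketching [9], [10], with only about $\log(n/k)/\log(m/k)$ scales retained;
- a tree search, inspired by tree codes [11], which follows a bright region using a constant number of photons per scale;
- a statistic that reads the dimmer half of each dyadic interval, so that searching over intervals costs no logarithm;
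- an entropy bound on the number of scales that one detector can serve, related in spirit to Regev's argument on dimension reduction in $\ell_1$ [14].

The closest work outside imaging concerns estimation under communication constraints. Acharya et al. [7] divide samples among wavelet scales and obtain adaptive rates on Besov balls up to logarithmic factors. Cai and Wei [8] show that an unknown scale is costly for noninteractive Gaussian estimation. Our decoder borrows the alternation of residual estimation and projection from [13], and the use of dynamic programming to fit interval masses from [12].

Throughout, $n=2^\ell$ and $z(I)=\sum_{p\in I}z_p$. The symbol $\lesssim$ hides an absolute constant, except that in statements about polynomials or wavelets the constant may depend on the degree, the wavelet and the dimension.

## II. Multiscale Sensing using Expander Graphs

**Definition II.1 (Expander graph).** A bipartite graph with left degree $d$ and $m$ right vertices, called detectors, is an $(s,\epsilon)$-*expander* if every set $S$ of at most $s$ left vertices has $|\mathcal N(S)|\ge(1-\epsilon)d|S|$ neighbors. We take $\epsilon d$ to be an integer and write $A$ for the adjacency matrix, with one row per detector.

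The next lemma lets the decoder assign detectors to any small set of left vertices after the data have been collected. Similar closure and matching arguments appear in the analysis of LP decoding [15].

**Lemma II.2.** Given a set $S$ of at most $s/2$ left vertices, one can find in polynomial time disjoint sets $G_i\subset\mathcal N(i)$, $i\in S$, each of size $(1-\epsilon)d$, such that for every vector $v$,
$$\sum_{i\in S}\sum_{j\in G_i}|(Av)_j-v_i|\le2\epsilon d\|v\|_1.\tag{2}$$

*Proof.* Assume $S\ne\emptyset$ and start with $S'=S$. While some vertex outside $S'$ has more than $2\epsilon d$ neighbors in $\mathcal N(S')$, add it to $S'$. After $|S|$ additions we would have
$$|\mathcal N(S')|<d|S|+(1-2\epsilon)d|S|=(1-\epsilon)d|S'|,$$
contradicting expansion. So the process stops with $|S'|\le s$. Hall's theorem gives disjoint sets $G_i\subset\mathcal N(i)$ of size $(1-\epsilon)d$ for all $i\in S'$.

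Every left vertex $i'$ has at most $2\epsilon d$ neighbors in $\bigcup_{i\in S\setminus\{i'\}}G_i$. This follows from disjointness if $i'\in S'$, and from the stopping rule otherwise. Summing the contributions of the entries $v_{i'}$ proves (2). ∎

Let $K\le n/2$ be a power of two, and put $L=\log_2(n/K)$ and $\Lambda=m/K$. In Sections II–IV we assume
$$C_0KL^7\le m\le n\tag{3}$$
for a large absolute constant $C_0$. Set
$$b=\Big\lfloor\frac{\log_2\Lambda}{50}\Big\rfloor,\qquad \beta=2^b,\qquad R=\lceil L/b\rceil,$$
$$\epsilon=\frac1{3000L},\qquad d=\frac{6L}\epsilon,\qquad f=K\beta^3L^3,\qquad s=34\beta f.$$
Then $\Lambda\ge C_0$, $L\le\Lambda^{1/7}$, $\Lambda^{1/50}/2<\beta\le\Lambda^{1/50}$ and $1\le b\le L$. Hence $R\le L$, $bR\le2L$ and $R\asymp L/\log\Lambda$.

A *cell* is a dyadic interval of length $1,\beta,\dots,$ or $\beta^{R-1}$. There are at most $2n$ cells. They form a $\beta$-ary forest with at most $K\beta$ roots. A set of cells is *rooted* if it is closed under taking parents.

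**Proposition II.3.** There is a graph of left degree $d$ between the cells and the $m$ detectors such that:

(a) it is an $(s,\epsilon)$-expander;

(b) if $F$ is a set of at most $f$ detectors and $U$ is rooted with $|U|\ge16f$, then fewer than half of the cells of $U$ have a neighbor in $F$.

*Proof.* Give the cells independent, uniformly random sets of $d$ neighbors.

(a) Expose the edges of $t\le s$ cells one at a time. Each edge repeats a detector with conditional probability at most $dt/m$, and failure of expansion requires at least $\epsilon dt=6Lt$ repeats. We have $2eds/\epsilon\lesssim K\beta^4L^6\le K\Lambda^{0.94}$, so $2eds/\epsilon\le m$ when $C_0$ is large. The failure probability is therefore at most
$$\Big(\frac{edt}{\epsilon m}\Big)^{6Lt}\le\Big(\frac t{2s}\Big)^{6Lt}.$$
There are at most $(2en/t)^t\le(2e2^Ls/t)^t$ sets of size $t$. Thus (a) fails with probability at most $\sum_{t\ge1}(2e2^{-5L})^t\le1/3$.

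(b) We may assume $|F|=f$. Put $X=m/f\ge\Lambda^{1/2}$. There are at most $(eX)^f$ choices of $F$, and each cell has a neighbor in $F$ with probability at most $d/X$.

A breadth-first search for a rooted set of size $u\ge K$ examines at most $2\beta u$ cells and accepts $u$ of them. So there are at most $(2e\beta)^u$ such sets, and (b) fails with probability at most
$$(eX)^f\sum_{u\ge16f}\big(4e\beta\sqrt{d/X}\big)^u.$$
Since $\beta\sqrt d\lesssim\Lambda^{0.17}$ and $X^{3/8}\ge\Lambda^{0.18}$, the ratio of this series is at most $X^{-1/8}/2$. The failure probability is at most $2^{1-16f}(e/X)^f<1/6$. ∎

Fix such a graph. Define the pyramid map $P$ by $(Pz)_i=z(i)$ for each cell $i$, so that $\|Pz\|_1\le R\|z\|_1$. Our sensing matrix is
$$\Phi=\frac1{Rd}AP.\tag{4}$$
In words, a photon picks one of the $R$ cells containing its pixel and travels to a random neighbor of that cell. Every column of $\Phi$ sums to one.

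Call a dyadic interval $Q$ *admissible* if $|Q|\le n/K$. If $|Q|>1$, let $Q^-,Q^+$ be its halves, and let $\mathcal C(Q)$ be its partition into cells of the largest cell length smaller than $|Q|$. If $|Q|=1$, put $Q^\pm=Q$ and $\mathcal C(Q)=\{Q\}$.

Then $|\mathcal C(Q)|\le\beta$, and each cell lies in $\mathcal C(Q)$ for at most $b+1$ intervals $Q$. The cells of $\mathcal C(Q)$ either are all roots or have a common parent, which contains $Q$.

## III. Multiscale Recovery in the Presence of Poisson Noise

A $K$-*histogram* is a vector that is constant on each of at most $K$ intervals partitioning $[n]$. Put $\eta=1/300$.

**Definition III.1.** A nonempty closed set $\mathcal M\subset\mathbb R^n$ is a $K$-*model* if every $u\in\mathcal M-\mathcal M$ is within $\ell_1$ distance $\eta\|u\|_1$ of a $K$-histogram. We write $\sigma_{\mathcal M}(x)=\min_{g\in\mathcal M}\|x-g\|_1$.

For images in any fixed dimension, we number the pixels so that dyadic cubes become dyadic intervals.

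**Proposition III.2.** Each of the following classes lies in a $K$-model with $K=O(k)$, in which $\ell_1$-nearest points can be found by solving polynomially many linear programs:

(i) piecewise polynomials of fixed degree with $k$ pieces;

(ii) pixel integrals of $k$-term expansions in a fixed, periodized, compactly supported multiresolution wavelet basis.

*Proof.* (i) Take the class itself. A difference of two members has at most $2k$ pieces. On a piece of length $N$ larger than a suitable constant, equivalence of norms on polynomials of fixed degree gives $|u_{p+1}-u_p|\lesssim\|u\|_1/N^2$, with the norm taken on that piece. Thus $O(1)$ steps approximate the piece with relative error $\eta$. Shorter pieces are already $O(1)$-histograms. Nearest points are found by dynamic programming over the breakpoints, with one $\ell_1$ regression per interval.

(ii) Let $V$ be the span, on the unit cube, of the constants and the integer translates of the scaling function. It is finite-dimensional. For a dyadic interval $Q$, obtain $V(Q)$ by rescaling $V$ to the smallest dyadic cube containing $Q$, integrating over pixels, and restricting to $Q$. By the refinement equation, $V(Q)$ restricts into $V(Q')$ whenever $Q'\subset Q$. Call the members of these spaces, extended by zero, *atoms*. A $k$-term expansion is a sum of $O(k)$ atoms.

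Partition $[n]$ recursively as follows. Either halve the current interval $Q$, or split off a *ring* $Q\setminus Q'$ and continue with $Q'$. Here $Q'$ is a proper dyadic subinterval of $Q$, or is empty. Let $\mathcal M_t$ consist of the vectors that, for some such partition with at most $t$ rings, agree on each ring $Q\setminus Q'$ with a member of $V(Q)$. Each of them is a sum of $2t$ atoms.

Conversely, a sum of atoms on $Q_1,\dots,Q_t$ lies in $\mathcal M_{3t}$. To see this, let $Q'$ be the smallest dyadic interval containing all $Q_i\subsetneq Q$, or the empty set if there are none. Halve $Q$ if $Q'=Q$, and split off $Q\setminus Q'$ otherwise. Every $Q_i$ that meets this ring contains $Q$. There are fewer than $t$ halvings, and each ring is terminal or is followed by a halving or by some $Q_i$. Hence some $\mathcal M=\mathcal M_{O(k)}$ contains the class and satisfies $\mathcal M-\mathcal M\subset\mathcal M_{O(k)}$.

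It remains to approximate one ring. There is a constant $a$ such that every $v\in V(Q)$ is within $\eta\|v\|_1/2$ of an $a$-histogram, and has at most half its norm on any $Q'$ with $|Q'|\le|Q|/a$. Indeed, up to rescaling, $Q$ is one of finitely many sub-boxes of its cube. The $L^1$ unit sphere of $V$ restricted to such a box is compact, so it is uniformly integrable and uniformly approximated by dyadic averages. Pixel integration is an $L^1$ contraction that preserves these averages once $|Q|$ is large, and the claim is trivial for $|Q|<a$.

If $|Q'|\le|Q|/a$, this gives relative error $\eta$ on $Q\setminus Q'$. Otherwise the ring is a union of at most $\log_2a$ dyadic intervals, which we approximate separately. Nearest points are found by dynamic programming over the pairs $(Q,t)$, with one $\ell_1$ regression per ring. ∎

We now describe the decoder for a $K$-model $\mathcal M$. Thinning splits the counts into two independent vectors of half the intensity. This affects only constants, so we assume that we have independent $y',y\sim\mathrm{Poisson}(T\Phi x)$. Put
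$$\rho=\sqrt{KR/T},\qquad T_1=fd.$$
If $\rho\ge1$, or if the decoder aborts, the output is $0$. Assume from now on that $\rho<1$.

**Step 1: list the bright cells.** This step uses only $y'$.

- *Low flux, $T<2T_1$.* Thin $y'$ to intensity $T_0=\min(T,f/2)$, and abort if more than $f$ photons remain. Let $F$ be the set of detectors that they hit. By dynamic programming, find a rooted set $U$ maximizing
$$\#\{i\in U:\mathcal N(i)\cap F\ne\emptyset\}-|U|/2.$$
- *High flux, $T\ge2T_1$.* Abort if $y'$ has fewer than $T_1$ photons. Otherwise choose $T_1$ of them at random, and let $F$ be the set of detectors that they hit. Let $U$ be the set of parents of the cells with more than $d/2$ neighbors in $F$.

In both cases $|U|\le16f$. At low flux the maximum is nonnegative, so Proposition II.3(b) applies. At high flux, $4f+1$ cells of the stated kind would have at most $fd+(4f+1)d/2<\frac34(4f+1)d$ neighbors, contradicting expansion.

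Let $S$ consist of all roots and all children of cells of $U$. Then $|S|\le s/2$. An admissible $Q$ is *listed* if $\mathcal C(Q)\subset S$. Otherwise the cells of $\mathcal C(Q)$ have a common parent outside $U$.

**Step 2: read the listed intervals.** Apply Lemma II.2 to $S$. For listed $Q$ and $I=Q^\pm$, let $G(I)$ be the union of the $G_i$ over the cells $i\in\mathcal C(Q)$ contained in $I$. With $T'=(1-\epsilon)T/R$, put
$$\tilde y(I)=\frac{y(G(I))}{T'},\qquad \tilde z(I)=\frac{T\,(\Phi z)(G(I))}{T'}\quad(z\in\mathbb R^n).$$
Let $B_i(z)$ be the average of $(APz)_j-z(i)$ over $j\in G_i$. By (2),
$$\tilde z(I)=z(I)+\sum_{i\in\mathcal C(Q),\,i\subset I}B_i(z),\qquad\sum_{i\in S}|B_i(z)|\le3\epsilon R\|z\|_1.\tag{5}$$

**Step 3: refine.** Start from a point $g\in\mathcal M$ nearest to $0$. Repeat the following $\lceil\log_2(1/\rho)\rceil$ times, and output $\hat x=g$.

(a) At low flux set $z=0$. At high flux let $z$ solve the linear program
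$$\min_z\ 8\epsilon R\|z-g\|_1+D(z).$$
Here $D(z)$ is $4R$ times the sum of the $w=3K\beta d$ largest numbers $|y_j/T-(\Phi z)_j|\,\mathbf 1\{j\notin F\}$.

(b) For each admissible $Q$, put
$$r(Q)=\begin{cases}\dfrac{|Q|}{|Q^+|}\Big(\min_\pm\tilde y(Q^\pm)-\min_\pm\tilde g(Q^\pm)\Big)&\text{if $Q$ is listed,}\\[2mm] z(Q)-g(Q)&\text{otherwise.}\end{cases}$$

(c) For a $K$-histogram $h$, taken together with its partition, let $\Gamma(h)$ be the maximum of $\sum_Q|r(Q)-h(Q)|$ over families of at most $3K$ disjoint admissible intervals, each inside a piece of $h$. Find a $K$-histogram $\hat h$ with
$$\Gamma(\hat h)\le3\min_h\Gamma(h)+\rho.\tag{6}$$

(d) Replace $g$ by a point of $\mathcal M$ nearest to $g+\hat h$.

To carry out (c) efficiently, define for $\lambda>0$
$$\Gamma_\lambda(h)=3K\lambda+\max\sum_Q\big(|r(Q)-h(Q)|-\lambda\big),$$
where the families may now have any size. Clearly $\Gamma\le\Gamma_\lambda$. If $3K\lambda\ge\Gamma(h)$, every family has fewer than $3K$ positive terms, so $\Gamma_\lambda(h)\le3K\lambda+\Gamma(h)$. We therefore obtain (6) by minimizing $\Gamma_\lambda(h)$ over $h$ and over $3K\lambda=\rho,2\rho,4\rho,\dots$, up to the first value exceeding $\sum_Q|r(Q)|$.

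The maximum in $\Gamma_\lambda$ is additive over the pieces of $h$. On one piece it is computed by the recursion
$$\mathrm{val}(Q)=\max\{0,\ |r(Q)-h(Q)|-\lambda,\ \mathrm{val}(Q^-)+\mathrm{val}(Q^+)\},$$
with the last entry omitted for single pixels. So the best height of a piece is given by a linear program, and the best breakpoints by dynamic programming. For the models of Proposition III.2, the whole decoder runs in polynomial time.

## IV. Performance of Multiscale Recovery on Almost Sparse Signals

We treat listed and unlisted intervals separately. For listed $Q$, put
$$\nu_Q=\Big|\min_\pm\tilde y(Q^\pm)-\min_\pm\tilde x(Q^\pm)\Big|.$$
Let $\zeta_1$ be the sum of the $3K$ largest $\nu_Q$, or of all of them if there are fewer.

**Lemma IV.1.** Conditionally on any outcome of Step 1 that does not abort, $\mathbb E\zeta_1\lesssim\rho$.

*Proof.* Put $a_Q=\min_\pm\tilde x(Q^\pm)$. If $a_Q\ge a>0$, then by (5),
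$$\min_\pm x(Q^\pm)\ge a/2\qquad\text{or}\qquad\sum_{i\in\mathcal C(Q)}|B_i(x)|\ge a/2.$$
The dyadic intervals of mass at least $a/2$ form a binary tree with at most $2/a$ leaves. In the first case $Q$ is a leaf or a branching node of this tree, which allows at most $4/a$ intervals. The second case allows at most $6(b+1)\epsilon R/a\le1/a$ intervals. Numbering the listed intervals in decreasing order of $a_Q$, we obtain
$$a_t\le5/t.\tag{7}$$

Let $N,N'$ be Poisson with means $\mu\le\mu'$. Then
$$|\min(N,N')-\mu|\le\max\{|N-\mu|,\ (\mu-N')_+\},$$
and $(\mu-N')_+$ is stochastically dominated by $|N-\mu|$. Also $\mathbb E(|N-\mu|-1)_+^4\lesssim\mu^2$. For $\mu\ge1$ this follows from $\mathbb E(N-\mu)^4=3\mu^2+\mu$, and for $\mu<1$ only the values $N\ge2$ contribute.

Since $T'\tilde y(I)$ is Poisson with mean $T'\tilde x(I)$, it follows that
$$\mathbb E\nu_t\le2\sqrt{a_t/T'},\qquad\mathbb E(\nu_t-1/T')_+^4\lesssim(a_t/T')^2.$$
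By Hölder's inequality,
$$\zeta_1\le\sum_{t\le3K}\nu_t+\frac{3K}{T'}+(3K)^{3/4}\Big(\sum_{t>3K}(\nu_t-1/T')_+^4\Big)^{1/4}.$$
Jensen's inequality and (7) give $\mathbb E\zeta_1\lesssim\sqrt{K/T'}+K/T'\lesssim\rho$. ∎

**Lemma IV.2.** The decoder aborts with probability $O(\rho)$. There is a random variable $\zeta_2\ge0$ with $\mathbb E\zeta_2\lesssim\rho$ such that, when it does not abort,
$$\sum_Q|z(Q)-x(Q)|\le\zeta_2+16\epsilon R\|x-g\|_1\tag{8}$$
for every $g$ and every family of at most $3K$ disjoint unlisted admissible intervals.

*Proof. Low flux.* From $T<2fd$ and $R\ge L/\beta$ we get $\rho\gtrsim(\beta L)^{-2}$. By Chebyshev's inequality, the abort probability is at most $2/f\lesssim\rho$. For the analysis, define $U$ by the same rule even when the decoder aborts.

The thinned data can be generated by letting each cell $i$ emit an independent $\mathrm{Poisson}(T_0x(i)/R)$ number of photons to random neighbors. Suppose that $i\notin U$. For some $t\ge1$, the cells outside $U$ on the path from $i$ to its root are exactly the first $t$. Adding them to $U$ keeps it rooted and cannot increase the objective. So at least $t/2$ of them emitted nothing.

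Each of these cells is silent with probability at most $q=e^{-T_0x(i)/R}$. Therefore
$$\Pr(i\notin U)\le\min\Big\{1,\sum_{t\ge1}2^tq^{t/2}\Big\}\le4\sqrt q.\tag{9}$$

For a pixel $p$, let $i(p)$ be the smallest cell that contains $p$ and has mass greater than $\rho/K$, if there is one. Put
$$\zeta_2=3\rho+\sum_px_p\,\mathbf 1\{i(p)\text{ exists and }i(p)\notin U\}.$$
An unlisted $Q$ lies in a cell outside $U$. If $x(Q)>\rho/K$, that cell contains $i(p)$ for every $p\in Q$, and so $i(p)\notin U$ because $U$ is rooted. The other intervals of the family have total mass at most $3\rho$. Since $z=0$, this proves (8).

By (9),
$$\mathbb E\zeta_2\le3\rho+4\exp\Big(-\frac{\rho T_0}{2KR}\Big).$$
If $T_0=T$, the exponential equals $e^{-1/(2\rho)}\lesssim\rho$. If $T_0=f/2$, it is at most $e^{-c\beta}$ for an absolute $c>0$. As $L\le(2\beta)^8$, this is $O((\beta L)^{-2})=O(\rho)$.

*High flux.* The abort probability is at most $4/T\le4\rho^2$. We condition on not aborting, and set $\zeta_2=0$ otherwise.

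Let $S_2$ be the union of the sets $\mathcal C(Q)$ over the family. It has at most $3K\beta\le s/2$ cells, each with at most $d/2$ neighbors in $F$. Apply Lemma II.2 to $S_2$ and $v=P(z-x)$, and discard the detectors in $F$. Each cell keeps at least $d/4$ detectors, and at most $w$ are kept in total. Since $Av=Rd\,\Phi(z-x)$,
$$\sum_Q|z(Q)-x(Q)|\le\sum_{i\in S_2}|v_i|\le D(z)+D(x)+8\epsilon R\|z-x\|_1.$$
By the optimality of $z$, the right side is at most $2D(x)+16\epsilon R\|x-g\|_1$. So we take $\zeta_2=2D(x)$.

Put $\mu=\Phi x$, $\xi_j=y_j-T\mu_j$ and $\alpha=\sqrt{T_1/T}\le1$. The Poisson moment generating function gives $\mathbb E\cosh(\alpha\xi_j)\le e^{T_1\mu_j}$. The $T_1$ chosen photons are independent draws from $\mu$ and are independent of $y$, so $\Pr(j\notin F)\le e^{-T_1\mu_j}$. Hence
$$\mathbb E\sum_{j\notin F}\big(\cosh(\alpha\xi_j)-1\big)\le\sum_j(1-e^{-T_1\mu_j})\le T_1.$$
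Let $\bar\xi$ be the average of the $w$ largest numbers $|\xi_j|\mathbf 1\{j\notin F\}$. By Jensen's inequality, $\cosh(\alpha\mathbb E\bar\xi)\le1+T_1/w$. Since $D(x)=4Rw\bar\xi/T$,
$$\mathbb ED(x)\le\frac{4Rw\log(2+2T_1/w)}{\sqrt{T_1T}}\lesssim\rho\sqrt{\frac{Rd}{\beta L^3}}\,\log\Lambda\lesssim\rho\,\frac{\log\Lambda}{\sqrt\beta}\lesssim\rho.\qquad∎$$

**Theorem IV.3.** Assume (3), and let $\Phi$ be the matrix (4), which depends only on $n$, $m$ and $K$. For every $K$-model $\mathcal M$, every $T>0$ and every probability vector $x$,
$$\mathbb E\|\hat x-x\|_1\lesssim\sigma_{\mathcal M}(x)+\min\Big\{1,\sqrt{\frac KT\cdot\frac{\log(n/K)}{\log(m/K)}}\Big\}.$$

*Proof.* The output $0$ has error $1$. This settles the case $\rho\ge1$, and shows that aborting contributes $O(\rho)$.

Write $\sigma=\sigma_{\mathcal M}(x)$, and consider one round of Step 3 with $\delta=\|x-g\|_1$. Let $x^\circ\in\mathcal M$ be nearest to $x$. Definition III.1, applied to $x^\circ-g$, gives a $K$-histogram $h$ such that $u=x-g-h$ satisfies
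$$\|u\|_1\le2\sigma+\eta\delta.$$

Let $Q$ be admissible and contained in a piece of $h$. If $Q$ is unlisted, then
$$|r(Q)-h(Q)|\le|z(Q)-x(Q)|+|u(Q)|.$$
If $Q$ is listed, we use $h(Q^-)=h(Q^+)=h(Q)|Q^+|/|Q|$. By (5), both differences $\tilde x(Q^\pm)-\tilde g(Q^\pm)$ are within
$$E_Q=\|u\mathbf 1_Q\|_1+\sum_{i\in\mathcal C(Q)}|B_i(x-g)|$$
of this common value. The same is then true of $\min_\pm\tilde x(Q^\pm)-\min_\pm\tilde g(Q^\pm)$. Hence $|r(Q)-h(Q)|\le2(\nu_Q+E_Q)$.

Summing over a disjoint family and using (5) and (8), we get
$$\Gamma(h)\le2\zeta_1+\zeta_2+2\|u\|_1+22\epsilon R\delta.$$

Cut $[n]$ at the breakpoints of $h$ and $\hat h$ and at the multiples of $n/K$. This leaves at most $3K$ intervals, and $\hat h-h$ is constant on each. Each contains an admissible interval of at least a quarter of its length. By (6),
$$\|\hat h-h\|_1\le4\big(\Gamma(h)+\Gamma(\hat h)\big)\le16\Gamma(h)+4\rho.$$
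The next iterate $g'$ is at least as close to $g+\hat h$ as $x^\circ$ is. Therefore
$$\|x-g'\|_1\le\sigma+2\|u\|_1+2\|\hat h-h\|_1\le(66\eta+704\epsilon R)\,\delta+O(\sigma+\zeta_1+\zeta_2+\rho).$$

The coefficient of $\delta$ is less than $1/2$, and $\zeta_1,\zeta_2$ are the same in every round. Initially $\delta\le2+\sigma$. After $\lceil\log_2(1/\rho)\rceil$ rounds the error is thus $O(\sigma+\zeta_1+\zeta_2+\rho)$. Lemmas IV.1 and IV.2 finish the proof. ∎

Together with Proposition III.2, this proves (1) whenever $k\le n/2$ and $Ck\log^7(n/k)\le m\le n$.

**Remark IV.4.** The dense matrices of [4] have entries in $[1/(2m),1/m]$ and satisfy $\|\Phi(x-x')\|_2^2\lesssim\|x-x'\|_2^2/m$ for sparse signals. The relative entropy between the corresponding counts is then $O(T\|x-x'\|_2^2)$. The uniform distributions on the two halves of $[n]$ have $\ell_1$ distance $2$ and squared $\ell_2$ distance $4/n$, so these matrices need $T\gtrsim n$ to distinguish them. Under Theorem IV.3, $O(k\log(n/k)/\log(m/k))$ photons give any fixed accuracy on the whole class.

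## V. A Lower Bound for All Sensing Matrices

In this section $m$ is arbitrary, $K=2^\kappa\le n/2$ and $L=\log_2(n/K)$. We first bound the information that one detector can collect, summed over all scales.

For $\varphi\in[0,1]^n$, let $\bar\varphi(I)$ be its average on $I$, and put $\partial\varphi(I)=(\bar\varphi(I^-)-\bar\varphi(I^+))/2$. For a dyadic interval $I$ with $2\le|I|\le n/K$, let $I^*$ be its dyadic ancestor of length $K|I|$. We read $0/0$ as $0$.

**Lemma V.1.** If $\varphi$ has average $a>0$, then
$$\sum_{2\le|I|\le n/K}\frac{|I|}n\,\frac{\partial\varphi(I)^2}{K\bar\varphi(I^*)}\le8a\Big(3+\log\Big(1+\frac1{Ka}\Big)\Big).$$

*Proof.* Choose a uniformly random pixel, and let $M_t$ be the average of $\varphi$ on the dyadic interval of length $n2^{-t}$ containing it. This is a martingale in $[0,1]$ with $M_0=a$ and conditionally symmetric increments. The left side equals
$$\mathbb E\sum_{t=\kappa}^{\ell-1}\frac{(M_{t+1}-M_t)^2}{KM_{t-\kappa}}.$$

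For integers $q\ge0$, let $\tau_q$ be the first time at which $M_t\le a2^{-q}$, and put $c_q=Ka2^{-q-1}$. Once $M_t$ reaches zero it stays there. At any earlier time, there is a $q$ with $a2^{-q-1}<\min_{i\le t}M_i\le a2^{-q}$. Then $t\ge\tau_q$ and $KM_{t-\kappa}\ge c_q$. Also $KM_{t-\kappa}\ge M_t$, because $\varphi\ge0$. So the left side is at most
$$2\sum_{q\ge0}\mathbb E\sum_{\tau_q\le t<\ell}\frac{(M_{t+1}-M_t)^2}{M_t+c_q}.\tag{10}$$

Fix $q$ and put $\psi(v)=(v+c_q)\log(1+v/c_q)$. Its second derivative $1/(v+c_q)$ is convex, so
$$\frac{\psi(v+\delta)+\psi(v-\delta)}2-\psi(v)\ge\frac{\delta^2}{2(v+c_q)}\qquad(|\delta|\le v).$$
Moreover, $0\le\psi(v)\le v\psi(1)$ on $[0,1]$. By telescoping and optional stopping, the $q$th expectation in (10) is at most
$$2\,\mathbb E\big[\psi(M_\ell)\mathbf 1\{\tau_q\le\ell\}\big]\le2\psi(1)\,\mathbb E\big[M_{\tau_q}\mathbf 1\{\tau_q\le\ell\}\big]\le2\psi(1)\,a2^{-q}.$$
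Finally,
$$\psi(1)\le1+\log(1+1/c_q)\le q+2+\log\big(1+1/(Ka)\big).$$
Summing over $q$ proves the lemma. ∎

The hard signals are histograms on an interval of unknown scale. Let $J$ be a dyadic interval of length at least $2K$, divided into equal intervals $I_1,\dots,I_K$. For $\theta\in\{\pm1\}^K$ and $0<\gamma\le1/2$, put
$$x_{J,\theta}=\frac1{|J|}\Big(\mathbf 1_J+\gamma\sum_{i=1}^K\theta_i\big(\mathbf 1_{I_i^-}-\mathbf 1_{I_i^+}\big)\Big).\tag{11}$$
This probability vector has at most $2K+2$ constant pieces and at most $K+L$ nonzero Haar coefficients.

**Theorem V.2.** Put $H=3+\log(1+m/K)$. For every flux-preserving $m\times n$ matrix and every decoder, some signal of the form (11) has
$$\mathbb E\|\hat x-x\|_1\ge\min\Big\{\frac14,\sqrt{\frac{KL}{512\,TH}}\Big\}.$$

*Proof.* Choose $|J|$ uniformly among its $L$ possible values. Then choose $J$, $\theta$ and $i\in[K]$ uniformly. We may reveal $J$ to the decoder.

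Let $\varphi_j$ be the nonzero rows of $\Phi$. Their averages $a_j$ sum to at most one, and $a\log(1+1/(Ka))$ is increasing and concave. Lemma V.1 therefore gives
$$\mathbb E\sum_j\frac{\partial\varphi_j(I_i)^2}{K\bar\varphi_j(J)}\le\frac{8H}L.\tag{12}$$

Flipping $\theta_i$ changes $(\Phi x)_j$ by $\pm2\gamma\,\partial\varphi_j(I_i)/K$, and always $(\Phi x)_j\ge\bar\varphi_j(J)/2$. The relative entropy between Poisson laws with means $\mu$ and $\mu'$ is at most $(\mu-\mu')^2/\mu'$. By (12), the relative entropy between the counts before and after the flip is on average at most $64T\gamma^2H/(KL)$.

Take $\gamma^2=\min\{1/4,\ KL/(128TH)\}$. By the inequalities of Pinsker and Jensen, the total variation distance $\mathrm{TV}$ between the two laws is on average at most $1/2$.

We finish with Assouad's argument. The two signals differ by $2\gamma/K$ in $\ell_1$ on $I_i$. So the mean of their two risks on $I_i$ is at least $(\gamma/K)(1-\mathrm{TV})$. Summing over $i$ and averaging shows that the Bayes risk is at least $\gamma/2$. ∎

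The prior in this proof does not depend on $\Phi$, so the bound also holds for randomly drawn matrices.

**Theorem V.3 (Minimax rate).** Let $\mathcal F$ be the set of probability vectors that are piecewise polynomial of a fixed degree with at most $k$ pieces, where $4\le k\le n/2$. There is a constant $C$ such that, for all $Ck\log^7(n/k)\le m\le n$ and all $T>0$,
$$\inf_{\Phi}\ \inf_{\hat x}\ \sup_{x\in\mathcal F}\ \mathbb E\|\hat x-x\|_1\asymp\min\Big\{1,\sqrt{\frac kT\cdot\frac{\log(n/k)}{\log(m/k)}}\Big\},$$
where $\Phi$ ranges over all flux-preserving $m\times n$ matrices. The same holds for probability vectors with at most $k$ nonzero Haar coefficients, provided that also $k\ge2\log_2n$.

*Proof.* For the upper bound, use Proposition III.2 and Theorem IV.3 with a power of two $K\asymp k$. Condition (3) holds when $C$ is large. For the lower bound, use Theorem V.2 with $K$ the largest power of two not exceeding $k/4$. Then $2K+2\le k$, and in the Haar case $K+L\le k$. ∎

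**Remark V.4.** The RIP-1 argument of [1] cannot be transferred to histograms. The vector $v=|J|^{-1}\sum_i\theta_i(\mathbf 1_{I_i^-}-\mathbf 1_{I_i^+})$ has $\|v\|_1=1$. The Cauchy–Schwarz inequality, (12) and $\sum_j\bar\varphi_j(J)\le1$ give $\mathbb E\|\Phi v\|_1\le\sqrt{8H/L}$. So a flux-preserving matrix can retain a constant fraction of the norm of every such $v$ only if $H\gtrsim\log(n/K)$.

**Remark V.5.** No bound like (1) holds in every basis. For a nonconstant Walsh character $\chi$, the signal $(1+\chi)/n$ is at $\ell_1$ distance one from the uniform distribution. By Parseval's identity, the relative entropy between their counts is at most $Tm/(n-1)$ on average over $\chi$. Thus even one unknown Walsh coefficient requires $T\gtrsim n/m$. This is a standard argument in inference under information constraints [16].

## VI. Conclusions

Expander-based Poisson sensing extends to wavelet-sparse and piecewise polynomial signals, with $k\,\mathrm{polylog}(n/k)$ detectors and a constant factor on the approximation error. For piecewise polynomials and Haar sparsity, the photon cost of compression is $\Theta(\log(n/k)/\log(m/k))$ at every intensity. Matching direct observation up to a constant is therefore possible exactly when $m\ge k(n/k)^{\Omega(1)}$.

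The graph is obtained by the probabilistic method, and neither the constants nor the exponent $7$ have been optimized. The lower bound holds for every $m$, but we have not determined the rate between $k\log(n/k)$ and $k\log^7(n/k)$ detectors. For wavelets smoother than Haar, only the upper bound is proved here.
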